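# When Agreement Is Exact: Bayesian Agents with Overlapping Subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Bayesian agents that have private data about overlapping sets of finite variables, and a common prior that factorizes over these sets. Along a fixed directed network, they repeatedly report their true beliefs about parts of their own sets. When must they end with the beliefs that pooling all data would give? We show that this happens in every model if and only if two combinatorial conditions hold. One concerns connectivity. The other concerns who listens to whom within each prime component of the domain. For the cluster graphs of Xiang and Lesser, the conditions say that the graph contains a junction tree. Under the same conditions, polynomially many rounds of finite-precision reports give approximately pooled beliefs, whatever the probabilities and the amount of private data. Local computation is not counted. (Keywords: multiagent system, agreement, information aggregation, hypertree, prime component)

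## I. INTRODUCTION

Agents that monitor a large domain usually see overlapping parts of it. Xiang and Lesser [17] ask how such agents must be organized if they may exchange only beliefs about shared variables. They argue that messages around a nondegenerate loop are insensitive to relevant information, and that a hypertree is therefore required.

Their agents absorb messages by a propagation rule. A fully Bayesian agent can do more. It can ask what a speaker must have seen and heard in order to hold the belief it reported, and condition on the answer. Such agents talk until nobody learns anything new, as in the theory of agreement [3], [7]. This raises several questions. When they stop, are they right? Do they still need a hypertree? If the subdomains form a loop, who must tell what to whom? Does the answer survive when beliefs are rounded and time is limited?

The closest earlier result is due to Mossel, Sly and Tamuz [13]. If agents have conditionally independent signals about one binary state, and all reach the same posterior, then it is the pooled posterior. With overlapping subdomains there is no posterior that all agents share. There are only local agreements, and these can be wrong.

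This paper makes three contributions. First, it determines all organizations, including those with loops and one-way links, in which the exchange is exact for every finite factorized model (Theorem 10). Second, it recovers the hypertree as a special case (Corollary 12). Third, it shows that approximate agreement in these organizations implies approximate exactness, and it bounds the number of rounds needed (Theorems 16 and 17). We know of no earlier bound of this kind for arbitrary networks of private links, even with a single variable.

Section II gives the model. Sections III and IV each derive a necessary condition, and Section V proves that the two suffice. Section VI draws consequences, and Section VII treats approximation. Related work is compared in Section VIII.

## II. OVERVIEW OF THE MODEL

**Definition 1:** An *organization* consists of finite sets of agents and of variables $V$, together with the following.

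1. A finite family of nonempty subsets of $V$, called *scopes*, that covers $V$. Repetitions are allowed. Each scope $A$ has an owner $o(A)$. A subset of a scope is a *face*, and an agent *holds* the subsets of the scopes it owns.
2. A set of *reports* $(i,j,T)$. The speaker $i$ and the listener $j$ are distinct agents, and the *topic* $T$ is a nonempty face held by $i$.

An agent *hears* a face if it holds that face or is the listener of a report whose topic contains it.

An agent may own one scope, which is then its subdomain. It may also own several, such as the families of a sparse subnet.

**Definition 2:** A *model* gives each variable a finite set of at least two states, and each scope $A$ a finite-valued *private datum* $e_A$. The state $x$ and the data $e=(e_A)$ have joint distribution
$$P(x,e)\propto\prod_A \varphi_A(x_A,e_A),\qquad \varphi_A\ge 0. \tag{1}$$
The model and the organization are known to all agents.

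A Bayesian network whose families lie in scopes, with local observations, is such a model. A datum may also include probability tables known only to its owner, drawn independently from a finite set.

We write $p=P(x=\cdot\mid e)$ for the *pooled posterior*. A superscript $T$ denotes the marginal on $T$. The Euclidean norm is $|\cdot|$, logarithms are natural, and equalities between random objects hold with probability one.

**Definition 3:** A *profile* gives each agent $i$ its information $I_i$, a function of $e$ that determines the data of its own scopes. Its *belief* on $T$ is $b_i^T=P(x_T=\cdot\mid I_i)$. The profile is *settled* if $b_i^T$ is a function of $I_j$ for every report $(i,j,T)$. It is *exact* if $b^A_{o(A)}=p^A$ for every scope $A$.

In the *dialogue*, each agent starts with its own data. In each round, for each report $(i,j,T)$, agent $j$ adds the current value of $b_i^T$ to its information. Since $e$ has finitely many values, the dialogue reaches a settled profile. Other settled profiles can arise from other schedules or from side communication.

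## III. ON RELAYING BELIEFS

Some evidence affects a set of variables jointly without affecting any proper subset of it. Such evidence can travel only in reports about the whole set.

**Condition R:** For every nonempty face $T$, each holder of $T$ can reach each other holder along a directed path of reports whose topics contain $T$.

**Proposition 4:** If R fails, then the dialogue is never exact in some strictly positive model.

*Proof:* Suppose that no such path leads from holder $i$ to holder $j$. Let all variables take values $\pm1$. On a scope of $i$ containing $T$, let the datum be a sign $\sigma$ and the potential be $1+\rho\sigma\prod_{v\in T}x_v$, where $0<\rho<1$. Make all other data and potentials constant.

Every belief on a set not containing $T$ is uniform. Hence only agents reachable from $i$ by topics containing $T$ ever learn $\sigma$. The belief $b_j^T$ stays uniform, while $p^T$ is not uniform. ∎

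Condition R also forces agreement. The argument is standard [4].

**Lemma 5:** Under R, in a settled profile all holders of a face $T$ have the same belief $b^T$ on it.

*Proof:* Suppose that $i$ reports to $j$ on a topic containing $T$. Then $b_i^T$ is a function of $I_j$ as well as of $I_i$, so
$$\mathbb E\langle b_j^T,b_i^T\rangle=\mathbb E\langle p^T,b_i^T\rangle=\mathbb E|b_i^T|^2.$$
Therefore $\mathbb E|b_j^T-b_i^T|^2=\mathbb E|b_j^T|^2-\mathbb E|b_i^T|^2$. Any two holders lie on a closed walk of such reports. The right-hand sides sum to zero along it, so each left-hand side is zero. ∎

## IV. ON LOOPS

### A. Prime components

Agreement need not be exact. Let three agents own $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$, the shared variables of the three-agent example in [17]. Let $a,b,c$ be independent uniform signs. The first agent observes $ab$ and the second observes $ac$. Every belief on a single variable is uniform, so reports on shared variables convey nothing. Yet the pooled data determine $bc$.

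To find all obstructions of this kind, we cut the domain along faces. Let $G$ be the graph on $V$ in which two variables are adjacent if they lie in a common scope.

**Definition 6:** A nonempty set $W\subseteq V$ is *prime* if, for every face $D$ (including the empty one), the subgraph of $G$ induced by $W\setminus D$ is connected or empty. A *prime component* is a maximal prime set. Its *facets* are the maximal faces among those contained in it.

Every nonempty face is prime, and so lies in a prime component. The following decomposition is classical [11], [12]. We include a proof.

**Lemma 7:** The prime components are the nodes of a tree in which the nodes containing any given variable are connected, and adjacent nodes intersect in a face.

*Proof:* We show by induction that every nonempty $U\subseteq V$ has a tree of prime subsets with these two properties, such that every prime subset of $U$ lies in a node. If $U$ is prime, one node suffices.

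Otherwise, some face $D\subseteq U$ splits $U\setminus D$ into nonempty parts $U_1,U_2$ with no edge between them. Take trees for $U_1\cup D$ and $U_2\cup D$. Choose a node containing $D$ in each, and join these two nodes. Both properties persist. A prime subset of $U$ cannot meet both $U_1$ and $U_2$, so it lies in a node.

Now take $U=V$. A node contained in another node is contained in its neighbor on the path toward that node. Merging it into this neighbor preserves both properties. When no merge remains, the nodes are the prime components. ∎

Root the tree and list its nodes as $W_1,\dots,W_K$, parents before children. Then
$$S_k=W_k\cap(W_1\cup\dots\cup W_{k-1})$$
is a face, contained in the parent of $W_k$ when $k>1$. Each component adds a new variable, so $K\le|V|$.

### B. Monitors

In the example, somebody who holds $\{b,c\}$ must hear both of the other pairs.

**Condition M:** For every prime component $W$ and every facet $F$ of $W$, some holder of $F$ hears all facets of $W$.

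We call such an agent a *monitor* of $F$. The condition is automatic for a component that is a face. Note that one agent must hear all the facets. The holders of $F$ cannot divide the listening among themselves.

The proof of necessity uses a parity construction of the kind introduced by Tseitin [15]. A similar construction is used for inconsistent marginals in [2].

**Proposition 8:** If M fails, then the dialogue is never exact in some strictly positive model.

*Proof:* Let $W$ have facets $F_0,\dots,F_m$, where $F_0$ has no monitor. Then $W$ is not a face. Each $v\in W$ lies in at least two facets: if $F$ were the only one, $F\setminus\{v\}$ would separate $v$ from $W\setminus F$.

Let a state of $v\in W$ be a list of signs $y_{v,l}$, one for each facet $F_l\ni v$, whose product is $1$. Let the other variables be binary. Put
$$\chi_l=\prod_{v\in F_l}y_{v,l}.$$
Under the uniform distribution each $\chi_l$ is a uniform sign, and $\chi_0\chi_1\cdots\chi_m=1$.

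For each $l\ge1$ choose a scope containing $F_l$. These scopes are distinct, because facets are maximal. Give the chosen scope a sign $\sigma_l$ as its datum and the potential $1+\rho\sigma_l\chi_l$, where $0<\rho<1$. Make all other data and potentials constant. Then
$$P(x,\sigma)\propto\sum_{L\subseteq\{1,\dots,m\}}\ \prod_{l\in L}\rho\sigma_l\chi_l. \tag{2}$$

Fix a face $D\subseteq W$, and average (2) over the variables outside $D$. The term $L$ survives exactly when, for each $v\in W\setminus D$, it includes all or none of the facets containing $v$. The set $W\setminus D$ is connected, and adjacent variables in it share a facet. So a surviving term includes all or none of the facets that meet $W\setminus D$. These are all the facets different from $D$.

Since $0\notin L$, the case $D=\emptyset$ shows that the $\sigma_l$ are independent and uniform. In general, the density of $p^D$ relative to the uniform distribution is
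$$
\begin{cases}
1+\rho\,\sigma_l\chi_l & \text{if } D=F_l,\ l\ge1,\\
1+\rho^m\sigma_1\cdots\sigma_m\,\chi_0 & \text{if } D=F_0,\\
1&\text{otherwise.}
\end{cases} \tag{3}
$$
The variables outside $W$ are uniform and independent of everything else. Hence (3), with $D=T\cap W$, describes $p^T$ for every face $T$.

We claim that in every round, the information of each agent consists of some of the signs $\sigma_l$ for which it hears $F_l$. This holds at the start. Assume it holds now, and consider a report.

- If its topic contains $F_l$ with $l\ge1$, it reveals either $\sigma_l$ or nothing, and its listener hears $F_l$.
- If its topic contains $F_0$, its speaker holds $F_0$ but is not a monitor. The speaker lacks at least one sign, so its belief is uniform.
- Otherwise the reported belief is uniform by (3).

The claim follows. Thus all holders of $F_0$ keep the uniform belief on it, which is at total variation distance $\rho^m/2$ from $p^{F_0}$. ∎

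As $\rho\to1$, the pooled data determine a bit about which the responsible agents learn nothing.

## V. ON THE SUFFICIENCY OF THE CONDITIONS

We glue the agreed beliefs into one distribution and compare it with the pooled posterior. The key observation, that agreement preserves the expectation of each agent's log-likelihood, comes from [13].

**Proposition 9:** Under R and M, every settled profile in every model is exact.

*Proof:* Let $Z_k$ be the list of the agreed beliefs $b^F$ on the facets of $W_k$, and put
$$q_k=P(x_{W_k}=\cdot\mid Z_k).$$
Let $r$ be a monitor of a facet $F$ of $W_k$. It hears every facet, so $Z_k$ is a function of $I_r$ by Lemma 5. Hence
$$q_k^F=\mathbb E[b_r^F\mid Z_k]=b^F.$$
It follows that $q_k^T=b^T$ for every face $T\subseteq W_k$.

In particular, $q_k$ agrees on $S_k$ with the distribution at its parent. Therefore
$$q(x)=\prod_k q_k(x_{W_k}\mid x_{S_k}) \tag{4}$$
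is a distribution, determined by $e$, whose marginal on each $W_k$ is $q_k$. Undefined conditionals in (4) may be chosen arbitrarily.

Given $e$, draw $x'$ from $q$. For each scope $A$ we have $q^A=b^A_{o(A)}$, and the owner knows $e_A$. So $(x'_A,e_A)$ has the same law as $(x_A,e_A)$. By (1), $\log p(x)$ is the sum of the $\log\varphi_A(x_A,e_A)$ and a function of $e$. Consequently $p(x')>0$, and
$$\mathbb E[-\log p(x')]=\mathbb E[-\log p(x)]=H(x\mid e), \tag{5}$$
where $H$ is Shannon entropy.

Also, $(x'_{W_k},Z_k)$ has the same law as $(x_{W_k},Z_k)$. Conditioning reduces entropy, so
$$
\begin{aligned}
\mathbb E[-\log q(x')]&=\sum_k H(x_{W_k}\mid x_{S_k},Z_k)\\
&\ge\sum_k H(x_{W_k}\mid x_{W_1},\dots,x_{W_{k-1}},e)=H(x\mid e).
\end{aligned} \tag{6}
$$
By (5) and (6), the expected Kullback–Leibler divergence $\mathbb E\log(q(x')/p(x'))$ is at most zero. Hence $q=p$, and $b^A_{o(A)}=p^A$ for every scope. ∎

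Propositions 4, 8 and 9 give the characterization.

**Theorem 10:** For any organization, the following are equivalent.

1. In every model, every settled profile is exact.
2. In every strictly positive model, the dialogue ends in an exact profile.
3. Conditions R and M hold.

We call such an organization *sound*.

## VI. ON THE PLACE OF THE HYPERTREE

Consider a ring of $m\ge3$ variables, with one agent owning each adjacent pair. The whole ring is prime, and each facet has one holder. By Theorem 10, the organization is sound exactly when every agent reports on its whole scope to every other agent. If one of these $m(m-1)$ reports is missing, no amount of further talk is guaranteed to replace it. A chain of $m$ such agents needs only $2(m-1)$ reports, each on one variable.

The reports needed on the ring concern variables that the listener does not hold, which [17] forbids. Say that an organization has *shared topics* if every listener holds the topics reported to it. Hearing is then the same as holding, and Theorem 10 reads as follows.

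**Corollary 11:** An organization with shared topics is sound if and only if R holds and each prime component has an agent that holds all its facets.

A *junction tree* is a tree on the agents in which the holders of each variable are connected.

**Corollary 12:** Let each agent $i$ own one scope $V_i$. Let the reports be those of a connected cluster graph: each link $ij$ carries reports on $V_i\cap V_j\ne\emptyset$ in both directions. Then the organization is sound if and only if the cluster graph contains a junction tree.

*Proof:* Suppose that it is sound. By Corollary 11 each prime component lies in one scope, so the components are the maximal scopes. In the tree of Lemma 7, replace each component by an owner. Attach each remaining agent to a node containing its scope. This gives a junction tree, whose edges need not be links.

Choose a junction tree with as many links as possible. Suppose its edge $ij$ is not a link, and let $T=V_i\cap V_j$. By R, or by connectedness if $T=\emptyset$, some link whose topic contains $T$ joins the two sides of $ij$. The variables occurring on both sides are exactly those of $T$. Replacing $ij$ by this link gives a junction tree with more links, a contradiction.

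Conversely, suppose the graph contains a junction tree. The holders of a face form a subtree, so R holds. Let $W$ be prime. For each tree edge $ij$, the set $W\setminus(V_i\cap V_j)$ is connected or empty, so $W$ is covered by the scopes on one side. Direct the edge toward such a side. An agent with no outgoing edge holds all of $W$, so M holds. ∎

Thus Bayesian agents need the cluster graph to contain a hypertree. They need not identify it or confine their reports to it, and additional loops of any kind do no harm.

Condition M disappears for Gaussian models, which lie outside Definition 2. The proof is the orthogonality argument of team theory [14].

**Proposition 13:** Let $(x,e)$ have a nondegenerate Gaussian density of the form (1), with each $\log\varphi_A$ quadratic. If the holders of each variable agree on its posterior mean, then these means are the pooled means.

*Proof:* The pooled mean $\mu$ solves $J\mu=\sum_A h_A(e_A)$, where $J=\sum_A J_A$ is positive definite, $h_A$ is affine, and $J_A,h_A$ are supported on $A$. Let $\hat\mu$ be the vector of agreed means. Then
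$$\mathbb E\langle\mu-\hat\mu,J(\mu-\hat\mu)\rangle=\sum_A\mathbb E\langle(\mu-\hat\mu)_A,\ h_A(e_A)-J_A\hat\mu_A\rangle.$$
In each summand the second vector is known to $o(A)$, and the first has conditional mean zero given $I_{o(A)}$. The sum is zero, so $\hat\mu=\mu$. ∎

## VII. ON APPROXIMATE AGREEMENT

An exact real number can reveal all of a speaker's data [7], so it matters whether Theorem 10 survives rounding. Its counterexamples do. Suppose reports are rounded by a rule that is constant near each of the finitely many beliefs occurring in them. Then all sufficiently close models produce the same reports and nearly the same error. We now show that sufficiency survives as well.

Let $X$ be the joint state space. Let $N\ge2$ bound the numbers of agents, scopes and variables, and the number of joint states of each scope. It does not bound the ranges of the private data.

For random distributions $a,b$, let $d(a,b)=\frac12\mathbb E|a-b|_1$ be their expected total variation distance. The *error* of a profile is $\max_A d(p^A,b^A_{o(A)})$.

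### A. Approximate gluing

The logarithms in (5) are unbounded, so a small disagreement can change their expectations greatly. We avoid this by truncating a symmetrized divergence whose terms are all nonnegative.

**Lemma 14:** Let $Z_1,\dots,Z_K$ be functions of $e$, and let $q_k=P(x_{W_k}=\cdot\mid Z_k)$. Suppose that $d(q_k^T,b_i^T)\le\varepsilon$ for every $k$, every nonempty face $T\subseteq W_k$ and every holder $i$ of $T$. If $\tau=2N\varepsilon$ lies in $(0,1/3]$, then the error is at most
$$19N\sqrt{\tau\log(|X|/\tau)}. \tag{7}$$

*Proof:* Define $q$ by (4). Given $e$, draw $x'$ from $q$, independently of $x$.

On $S_k$, the distribution $q_k$ is within $2\varepsilon$ of the one at its parent. Induction gives $d(q^{W_k},q_k)\le2(k-1)\varepsilon$. Hence $d(q^A,b^A_{o(A)})\le\tau$ for every scope. It follows that replacing $x$ by $x'$ changes the law of each pair $(x_{W_k},Z_k)$ and $(x_A,e_A)$ by at most $\tau$ in total variation.

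The prior is a product of functions on the $W_k$. Summing out the components in reverse order gives $P(x)=\prod_kP(x_{W_k}\mid x_{S_k})$. The data are independent given $x$, and the law of $e_A$ depends only on $x_A$. So, wherever all the factors below are positive,
$$\frac{p(x)}{q(x)}=c(e)\prod_k\frac{P(x_{W_k}\mid x_{S_k})}{P(x_{W_k}\mid x_{S_k},Z_k)}\prod_A\frac{P(x_A\mid e_A)}{P(x_A)}. \tag{8}$$

There are at most $4N$ probabilities on the right. Call them $g_l(x,e)$, with value $0$ where undefined. Each is a function of one of the pairs above. Put $\kappa=\tau/|X|$ and $L=\log(1/\kappa)\ge1$. Let $\Gamma$ be the set, depending on $e$, of states at which all $g_l\ge\kappa$.

Each $g_l(x,e)$ is a conditional probability of the realized value of a quantity with at most $|X|$ values. So it is below $\kappa$ with probability at most $\tau$. At $x'$ this probability is at most $2\tau$. Therefore
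$$P\big((x,x')\notin\Gamma^2\big)\le12N\tau. \tag{9}$$

Let $\Lambda=\sum_l\pm\log\max(g_l,\kappa)$, with the signs given by (8). Each summand ranges over an interval of length $L$. Thus $|\Lambda(x)-\Lambda(x')|\le4NL$, and $\mathbb E[\Lambda(x)-\Lambda(x')]\le4NL\tau$. With (9), this gives
$$B:=\mathbb E\big[\mathbf 1_{\Gamma^2}(x,x')\,(\Lambda(x)-\Lambda(x'))\big]\le64N^2L\tau.$$

For states $z,z'$, put $a=p(z)q(z')$ and $a'=p(z')q(z)$. By (8) and symmetry,
$$B=\frac12\,\mathbb E\sum_{\Gamma^2}(a-a')\log\frac a{a'}\ \ge\ \mathbb E\sum_{\Gamma^2}\frac{(a-a')^2}{a+a'}\ \ge\ \frac12\Big(\mathbb E\sum_{\Gamma^2}|a-a'|\Big)^2.$$
The first inequality compares the logarithmic and arithmetic means, and the second is Cauchy–Schwarz.

Outside $\Gamma^2$, the expected sum of $a+a'$ is at most $24N\tau$, by (9). Since $\sum_{z'}(a-a')=p(z)-q(z)$,
$$2\,d(p,q)\le\sqrt{128N^2L\tau}+24N\tau.$$
The error is at most $d(p,q)+\tau$, and $\tau\le\sqrt{L\tau}$. This yields (7). ∎

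### B. From agreement to accuracy

**Definition 15:** A profile is *$\gamma$-agreeing* if, whenever agent $j$ hears a nonempty face $T$, there is a distribution $c_j^T$ determined by $I_j$ with $d(c_j^T,b_i^T)\le\gamma$ for all holders $i$ of $T$. If $j$ holds $T$, we require $c_j^T=b_j^T$.

**Theorem 16:** Under M, a $\gamma$-agreeing profile has error at most (7) with $\tau=12N^{5/2}\sqrt\gamma$, provided $0<\tau\le1/3$. With shared topics, the same holds with $\tau=2N\gamma$.

*Proof:* With shared topics, let $Z_k$ be the information of an agent that holds all facets of $W_k$. Lemma 14 applies with $\varepsilon=\gamma$.

In general the monitors have slightly different estimates, so we round to a grid on which they usually coincide. Fix $W_k$. For each facet $F$, choose a monitor, and let $\beta^F$ be the belief of some holder. Concatenate the $\beta^F$ into a vector $\beta$. Each chosen monitor $r$ has an estimate $c_r$ with $\mathbb E|\beta-c_r|_1\le2N\gamma$.

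Put $h=2\sqrt{N\gamma}$. For $u\in[0,1]$ define, coordinatewise,
$$Z=\lfloor\beta/h+u\rfloor,\qquad Z^{(r)}=\lfloor c_r/h+u\rfloor.$$
For uniform $u$, two numbers at distance $\delta$ are rounded differently with probability at most $\delta/h$. Hence we can fix $u$ so that
$$\sum_rP(Z\ne Z^{(r)})\le2N^2\gamma/h.$$

Let $r$ be the monitor of $F$, and put $\zeta=p^F-b_r^F$. Then $\mathbb E[\zeta\mid I_r]=0$ and $|\zeta|_1\le2$. Let $s(z)$ be the vector of signs of $\mathbb E[\zeta\mid Z=z]$, or zero if $z$ has probability zero. Since $Z^{(r)}$ is a function of $I_r$,
$$\mathbb E\big|\mathbb E[\zeta\mid Z]\big|_1=\mathbb E\langle s(Z)-s(Z^{(r)}),\zeta\rangle\le8N^2\gamma/h.$$

Moreover, some function $f(Z)$ is within $h$ of $\beta^F$ in every coordinate. Therefore
$$\mathbb E\big|\mathbb E[b_r^F\mid Z]-b_r^F\big|_1\le2\,\mathbb E|b_r^F-f(Z)|_1\le4\gamma+2Nh.$$

Take $Z_k=Z$, so that $q_k^F=\mathbb E[\zeta\mid Z]+\mathbb E[b_r^F\mid Z]$. For every nonempty $T\subseteq F$ and every holder $i$ of $T$, we obtain
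$$d(q_k^T,b_i^T)\le4N^2\gamma/h+Nh+3\gamma\le6N^{3/2}\sqrt\gamma.$$
Now apply Lemma 14. ∎

With shared topics the error is thus of order $\sqrt\gamma$, up to a logarithm. This exponent is optimal already for two agents and one variable $x\in\{0,1\}$. Let $e_1,e_2\in\{1,\dots,m\}$ and $\varphi_i=\exp(xe_i/m)$, and let
$$I_i=\big(e_i,\ \lfloor(e_1+e_2)/2\rfloor\big).$$
Unless some $e_i$ is $1$ or $m$, both agents consider the same two values of $e_1+e_2$ possible, with the same weights. They then agree exactly, and both are at distance $\Theta(1/m)$ from $p$. The remaining event has probability $O(1/m)$, and on it they differ by $O(1/m)$. So $\gamma=O(m^{-2})$, while the error is $\Theta(m^{-1})$.

### C. The number of rounds

**Theorem 17:** Run the dialogue in a sound organization for $t$ rounds, in any model. Let each delivered report be a distribution, determined by $e$, within total variation $\eta$ of the speaker's belief. The agents may also acquire any other information about $e$. If $\xi=\eta+1/t\le1/2$, the final error is at most
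$$C\,N^4\,\xi^{1/8}\sqrt{\log(1/\xi)},$$
where $C$ is an absolute constant. With shared topics, the exponent $1/8$ improves to $1/4$.

*Proof:* For a face $T$ held by $i$, write $b_{i,s}$ for its belief on $T$ after round $s$, and put $D_{i,s}=\mathbb E|p^T-b_{i,s}|^2\le1$. Then
$$D_{i,s}-D_{i,s+1}=\mathbb E|b_{i,s+1}-b_{i,s}|^2.$$
There are at most $\sum_A2^{|A|}\le N^2$ pairs $(i,T)$. So for some $s<t$, these decrements sum over all pairs to at most $N^2/t$.

Fix $T$, and consider a report from $i$ to $j$ in round $s+1$ whose topic contains $T$. Let $c$ be the marginal on $T$ of the delivered distribution. Since $|\cdot|_1\le\sqrt N|\cdot|$,
$$d(c,b_{i,s+1})\le\eta+\tfrac12N^{3/2}t^{-1/2}\le N^{3/2}\sqrt\xi. \tag{10}$$

Suppose that $j$ also holds $T$. It knows $c$, so orthogonality gives
$$\mathbb E|b_{j,s+1}-c|^2=\mathbb E|p^T-c|^2-D_{j,s+1}\le D_{i,s}+4\eta-D_{j,s+1}.$$
By R, this report lies on a simple cycle of at most $N$ such reports. Along the cycle, the right-hand sides sum to at most $N^2/t+4N\eta\le4N^2\xi$. Hence
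$$d(b_{j,s+1},c)\le N^{3/2}\sqrt\xi. \tag{11}$$

Adding (10) and (11) along paths shows that the profile after round $s+1$ is $\gamma$-agreeing with $\gamma=2N^{5/2}\sqrt\xi$.

Apply Theorem 16. In general $\tau=12\sqrt2\,N^{15/4}\xi^{1/4}$, and with shared topics $\tau=4N^{7/2}\xi^{1/2}$. Since $\log|X|\le N\log N$, (7) gives the stated bounds after round $s+1$. If $\tau>1/3$, they hold trivially.

Finally, $b_{i,t}-b_{i,s+1}$ is a conditional expectation of $p^T-b_{i,s+1}$. So the error after round $t$ is at most twice the error after round $s+1$. ∎

## VIII. CONCLUSION

For truthful Bayesian agents with a common finite factorized model, two conditions decide whether exchanging beliefs is always as good as pooling data. Beliefs on each face must be able to reach all its holders, and each facet of a prime component must have a monitor. When both hold, accuracy follows at a polynomial rate. When either fails, some model leaves an error close to $1/2$ forever.

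These results can be compared with three lines of work.

Xiang and Lesser [17], and earlier Jensen and Jensen [9], argue that local propagation requires a hypertree or a triangulation. Corollary 12 proves the counterpart for agents that draw every possible inference from what they hear. Theorem 10 says what must replace the hypertree when there is none. The assumption that reports are actual beliefs is essential: other messages can carry more, as in Weiss's correction for a single loop [16].

The theory of agreement [3], [4], [7] shows that beliefs become equal, and Aaronson [1] bounds the time this takes on a network. Accuracy is a separate matter. The theorem of [13], restricted to finite signals, is the case of Proposition 9 with one binary variable. It requires exact agreement and gives no rate.

Kong and Schoenebeck [10] and Frongillo, Neyman and Waggoner [6] derive accuracy from approximate agreement. They treat one target quantity, with public announcements or with two agents. Deshpande, Mossel and Sohn [5] obtain asymptotic efficiency when agents on a network exchange posterior samples about a common state. Theorems 16 and 17 allow overlapping targets, private one-way links and arbitrary side information.

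Some limits remain. We count rounds but not computation, and Bayesian updating in networks is hard in general [8]. We do not know the best exponents in Theorem 17. Proposition 8 gives $2^{f-1}$ states to a variable that lies in $f$ facets, and we do not know whether M is necessary for every organization when all variables must be binary.
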